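\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\hks}{\mathfrak{h}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Tcal}{\mathcal{T}}
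\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\setlist{topsep=3pt,itemsep=2pt}
\title{Continuous-Time Wasserstein Robust Control from Trajectory Data:\\
Limits, Entropy, and Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust controller trained on recorded disturbance trajectories can lower
its training cost by recognizing which trajectory it faces. We determine the
exact effect of this in the fluid limit. The system takes \(n\) steps of
length \(1/n\), the data are \(N=\exp(nR+o(n))\) independent trajectories of
an arbitrary stationary ergodic process with compact range, and the adversary
perturbs each trajectory by at most \(\theta\) in a windowed \(\ell^r\) norm.
For bounded Lipschitz coefficients, dynamics affine in the control, and costs
convex in the control, the robust value converges in probability to the
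viscosity solution of an Isaacs equation with one extra state variable. This
variable is an entropy. It starts at \(R\), the adversary spends it at the
mutual information rate of its transport plan, and when it reaches zero the
controller becomes clairvoyant. Convergence holds for every \(\theta>0\) if
\(r<\infty\), and for all but countably many \(\theta\) if \(r=\infty\). For
\(0<R<\infty\) and vanishing radius, clairvoyance begins at time \(R/\hks\),
where \(\hks\) is the Kolmogorov--Sinai entropy of the disturbance. For
i.i.d.\ disturbances, the known Wasserstein differential game is the case
\(R=\infty\). For such disturbances and windows much longer than \(\log n\),
a rate--distortion function is the sharp threshold in \(R\) for the robust
objective to be an asymptotically valid cost certificate in all problems of
this class.
\end{abstract}

\section{Introduction}

Wasserstein ambiguity can be placed around the law of one disturbance or
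around the law of a whole disturbance trajectory. The first choice
\cite{Yang} takes successive disturbances to be nominally independent. Gim,
Yang, and Kim \cite{GYK} prove that its sampled values converge, as the time
step vanishes, to those of a differential game with measure-valued actions,
and they derive a cost certificate for that game.

When the serial dependence is unknown, the second choice is the natural one.
In the sample robust method of Bertsimas, Shtern, and Sturt \cite{BSS}, the
adversary perturbs each of \(N\) recorded trajectories within a tube. Without
perturbations, a policy could identify the trajectory from its first entries
and anticipate the rest; the tubes are meant to prevent this \cite{BMS}. The
convergence theory in \cite{BSS,BMS} fixes the number of stages and lets
\(N\to\infty\). We ask what the method computes in the fluid scaling of
\cite{GYK}, where the number \(n\) of stages diverges, and how many
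trajectories it then needs.

We prove three results, for disturbances in a compact set, bounded Lipschitz
coefficients, dynamics affine in the control, and costs convex in the control.
\emph{The fluid limit} (Theorem~\ref{thm:main}) holds for every stationary
ergodic disturbance process. If \(n^{-1}\log N\to R\), the robust value
converges in probability to \(V(0,x,R)\), where
\[
  -\partial_tV=H(x,D_xV,\partial_eV)\quad(e>0),\qquad
  V|_{e=0}=V^0,\qquad V|_{t=1}=g .
\]
The new state \(e\) is the exponential growth rate of the number of recorded
trajectories that the controller cannot yet tell apart. The Hamiltonian
charges each transport plan its mutual information rate at the price
\(\partial_eV\). The boundary value \(V^0\) belongs to a clairvoyant game, in
which the controller knows the recorded disturbance before it acts. The tubes
are measured in a windowed \(\ell^r\) norm, and countably many radii are
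excluded when \(r=\infty\). In particular, any subexponential number of
trajectories gives the same limit as a single one.

\emph{The vanishing-radius limit} (Theorem~\ref{thm:small}) shows that, for
\(0<R<\infty\), the method solves the true stochastic control problem until
time \(R/\hks\) and the perfect-information problem afterwards. Here \(\hks\)
is the Kolmogorov--Sinai entropy. \emph{The certificate threshold}
(Theorem~\ref{thm:certificate}) concerns i.i.d.\ disturbances and windows much
longer than \(\log n\). Above an explicit rate \(R_c(\theta)\), the robust
objective asymptotically bounds the true cost of every policy. Below it, there
is a problem in which the optimal robust value stays a fixed distance below
the true cost of every policy. The same threshold holds for the ordinary
Wasserstein ball on trajectories. Thus the radius must be large enough to
cover the true path law approximately, in contrast with the dimension-free
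radii available for suitable single-stage loss classes \cite{Gao}.

The proof combines viscosity solutions \cite{CIL} and blockwise feedback in
the style of Krasovskii and Subbotin \cite{KS} with two classical coding
arguments. The controller uses list decoding by empirical mutual information,
analyzed by the method of types \cite{CK}. The adversary uses soft covering
\cite{Wyner,HanVerdu,Cuff}. The main difficulty is that the controller sees
neither the transport plan nor the trajectory being perturbed, while the
adversary knows the data and may imitate other trajectories. We construct an
observable entropy state and show that, once it is exhausted, only boundedly
many candidates remain, whatever the adversary has done.

The scaling limits in \cite{BEK,NNPS}, like that in \cite{GYK}, perturb
one-step laws and have no entropy state. Exponential dependence on the horizon
is familiar for scenario trees \cite{ShapiroNemirovski}, and other ways of
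using trajectory data are studied in \cite{GAH,ParkHanasusanto}. Entropy as a
resource against a predicting opponent appears in repeated games
\cite{NeymanOkada,GossnerVieille} and in secrecy with causal disclosure
\cite{SchielerCuff}, in both cases without a controlled state. The function
\(R_c\) is the output-constrained rate--distortion function of \cite{SLY}. The
onset of clairvoyance is analogous to the collapse time of diffusion models
trained on exponentially many samples \cite{Biroli}. To our knowledge, the
limit equation and its derivation from a data-driven control problem are new.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:hj} studies the
limit equation. Section~\ref{sec:limit} proves convergence, and
Section~\ref{sec:stat} treats consistency and certificates.
Section~\ref{sec:discussion} gives an explicit example and discusses the scope
of the results.

\section{Model and Standing Assumptions}\label{sec:model}

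\subsection{Sampled Dynamics and Policies}

States lie in \(\R^d\), controls in \(U\), and disturbances in
\(W\subset\R^\ell\). The horizon is \([0,1]\) and the step is \(\Delta=1/n\).
For a sequence \(w\), the entries preceding \(w_k\) are denoted by \(w_{<k}\).
A \emph{policy} \(\alpha\) is a family of Borel maps \(\alpha_k:W^k\to U\),
\(0\le k<n\). Given \(w\in W^n\), set \(u_k=\alpha_k(w_{<k})\), \(X_0=x\), and
\[
  X_{k+1}=X_k+\Delta f(X_k,u_k,w_k),\qquad
  J_n(x;\alpha,w):=\Delta\sum_{k<n}c(X_k,u_k,w_k)+g(X_n).
\]

\subsection{Ambiguity Sets around Trajectories}

The true disturbance is a \(W\)-valued process \((\xi_k)_{k\in\mathbb Z}\).
Let \(\nu_s\) be the law of \((\xi_0,\dots,\xi_{s-1})\) and \(\nu:=\nu_1\).
The data are trajectories \(\xi^1,\dots,\xi^N\in W^n\). For
\(z\in(\R^\ell)^s\) put
\[
  |z|_r:=\Bigl(\frac1s\sum_{k<s}|z_k|^r\Bigr)^{1/r}\quad(r<\infty),
  \qquad |z|_\infty:=\max_{k<s}|z_k|.
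\]
Given a window length \(m\), define the path norm and the tubes
\[
  \|z\|:=\max_{0\le k\le n-m}|(z_k,\dots,z_{k+m-1})|_r,\qquad
  \Tcal_i:=\{w\in W^n:\|w-\xi^i\|\le\theta\}.
\]
The robust objective and the robust value are
\begin{equation}\label{eq:value}
  \widehat J_n(x;\alpha):=\frac1N\sum_{i=1}^N\sup_{w\in\Tcal_i}J_n(x;\alpha,w),
  \qquad v_n(x):=\inf_\alpha\widehat J_n(x;\alpha).
\end{equation}
Thus \(\widehat J_n\) is the worst expected cost over the
\(\infty\)-Wasserstein ball, with ground norm \(\|\cdot\|\), around the
empirical law of the trajectories. For \(r=\infty\) the window plays no role,
and \eqref{eq:value} is the formulation of \cite{BSS,BMS} with the maximum
norm. For \(r<\infty\), the windows are the pathwise counterpart of the
pointwise-in-time \(r\)-Wasserstein constraint of \cite{GYK}; see
Proposition~\ref{prop:iid}.

\subsection{Standing Assumptions}

\begin{assumption}\label{ass}
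Throughout the paper we assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item \(W\) is compact, and \(U\) is a nonempty compact convex subset of a
Euclidean space.
\item The functions \(f,c,g\) are bounded by \(K\) and \(K\)-Lipschitz. In the
control variable, \(f\) is affine and \(c\) is convex.
\item The process \(\xi\) is stationary and ergodic. The data are independent
with law \(\nu_n\), and \(N=N_n\) satisfies
\(n^{-1}\log N\to R\in[0,\infty]\).
\item \(r\in[1,\infty]\), \(\theta>0\), and \(m=m_n\) satisfies
\(m\to\infty\) and \(m/n\to0\).
\end{enumerate}
\end{assumption}

The convexity in (A1)--(A2) is the sufficient Isaacs condition of \cite{GYK}.
No convexity in the state is assumed, and discounting can be included by
adding time to the state. A statement about the data holds \emph{with high
probability} if it holds on measurable events whose probabilities tend to one.
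Convergence in probability is understood in the same way.

\subsection{Conditional Costs and Information}

We write \(\Ent\) for Shannon entropy and \(I\) for mutual information, with
natural logarithms. We use the following standard facts \cite{Gray,CK}: the
chain rule; the data processing, Pinsker, and Fano inequalities; weak lower
semicontinuity of \(I\); and convexity of \(I\) in the joint law when one
marginal is fixed.

For \(y=(x,p)\in\R^{2d}\) let
\[
  L_y(u,w):=c(x,u,w)+p\cdot f(x,u,w),\qquad K_p:=K(1+|p|).
\]
The function \(L_y\) is bounded by \(K_p\), is \(K_p\)-Lipschitz, and is convex
in \(u\). For a random disturbance \(w\) and an observation \(Z\), define
\[
  \phi_y(w\mid Z):=\E\min_{u\in U}\E[L_y(u,w)\mid Z]
  =\inf_{\chi}\E L_y(\chi(Z),w),
\]
where \(\chi\) runs over Borel maps into \(U\). This quantity is concave in the
joint law of \((Z,w)\), and it does not increase when \(Z\) is enlarged. If
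\(Z\) takes values in \(W^j\), Lipschitz maps \(\chi\) suffice, by \(L^1\)
approximation and projection onto \(U\). Pinsker's and Jensen's inequalities
give
\begin{equation}\label{eq:pinsker}
  \E\Bigl|\min_u\E[L_y(u,w)\mid Z]-\min_u\E[L_y(u,w)\mid Z,Z']\Bigr|
  \le K_p\sqrt{2I(w;Z'\mid Z)}.
\end{equation}

\section{Hamiltonians and Hamilton--Jacobi Equations}\label{sec:hj}

\subsection{The Two Hamiltonians}

Let \(\kappa\) be the law of a pair \((\xi,w)\in W^s\times W^s\). Its transport
cost, information rate, and causal cost are
\[
  \dist(\kappa):=\bigl\||w-\xi|_r\bigr\|_{L^r(\kappa)},\qquad
  \Ical(\kappa):=\frac1sI(\xi;w),\qquad
  \Phi_y(\kappa):=\frac1s\sum_{k<s}\phi_y(w_k\mid w_{<k}).
\]
Let \(\Kcal_s(\theta)\) be the set of such laws with first marginal \(\nu_s\)
and \(\dist(\kappa)\le\theta\). With \(q^+=\max(q,0)\) and \(0\cdot\infty=0\),
define
\begin{align}
  H_{s,\theta}(y,q)&:=\sup_{\kappa\in\Kcal_s(\theta)}
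     \{\Phi_y(\kappa)-q^+\Ical(\kappa)\},
  &H_\theta&:=\limsup_{s\to\infty}H_{s,\theta},\label{eq:H}\\
  G_\theta(y)&:=\sup_{\kappa\in\Kcal_1(\theta)}\phi_y(w\mid\xi).\label{eq:G}
\end{align}
In \(H_\theta\) the controller sees past perturbed disturbances. In
\(G_\theta\) it sees the current recorded disturbance. We call \(\theta>0\)
\emph{regular} if \(\theta'\mapsto H_{\theta'}(y,q)\) and
\(\theta'\mapsto G_{\theta'}(y)\) are continuous at \(\theta\) for every
\((y,q)\).

An \emph{\(\eta\)-quantizer} is a Borel map \(Q\) from \(W\) to a finite set
\(A\subset W\) with \(|Qw-w|\le\eta\). It acts on sequences entrywise.

\begin{lemma}\label{lem:basic}
The function \(H_\theta\) is finite and nonincreasing in \(q\). Each of
\(F=H_\theta(\cdot,q)\) and \(F=G_\theta\) satisfies
\begin{equation}\label{eq:structure}
  |F(x,p)-F(x',p')|\le K_p|x-x'|+K|p-p'|.
\end{equation}
Moreover,
\begin{equation}\label{eq:order}
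  G_\theta(y)\le H_\theta(y,0),\qquad
  H_\theta(y,q)\le G_\theta(y)+\frac{K_p^2}{2q}\quad(q>0).
\end{equation}
If \(r<\infty\), every \(\theta>0\) is regular. If \(r=\infty\), all but
countably many are.
\end{lemma}

\begin{proof}
\emph{Structure.} The bound \eqref{eq:structure} holds for \(L_y(u,w)\) and is
preserved by expectations, infima, suprema, and limits. Monotonicity in \(q\)
is clear. Taking \(w=Q\xi\) for an \(\eta\)-quantizer gives
\begin{equation}\label{eq:Hbound}
  -K_p-q^+\log|A|\le H_{s,\theta}(y,q)\le K_p\qquad(\theta\ge\eta).
\end{equation}

\emph{Ordering.} Given \(\kappa\in\Kcal_1(\theta)\), draw
\(w_k\sim\kappa(\cdot\mid\xi_k)\) conditionally independently. The resulting law
is in \(\Kcal_s(\theta)\), and
\(\phi_y(w_k\mid w_{<k})\ge\phi_y(w_k\mid w_{<k},\xi)=\phi_y(w_k\mid\xi_k)\).
This proves the first inequality. For any \(\kappa\in\Kcal_s(\theta)\),
\eqref{eq:pinsker} gives
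\[
  \phi_y(w_k\mid w_{<k})\le\phi_y(w_k\mid\xi_k)
  +K_p\sqrt{2I(w_k;\xi\mid w_{<k})}.
\]
The average of the laws of \((\xi_k,w_k)\) is in \(\Kcal_1(\theta)\). Concavity
and the chain rule therefore give
\(\Phi_y(\kappa)\le G_\theta(y)+K_p\sqrt{2\Ical(\kappa)}\). The second
inequality follows from \(K_p\sqrt{2\iota}-q\iota\le K_p^2/(2q)\).

\emph{Regular radii.} If \(r<\infty\), then \(\dist(\kappa)^r\) is linear in
\(\kappa\), and the objectives in \eqref{eq:H}--\eqref{eq:G} are concave. Hence
\(H_{s,\theta}\) and \(G_\theta\) are concave in \(\theta^r\). By
\eqref{eq:Hbound} and \(|G_\theta|\le K_p\), they are locally Lipschitz in
\(\theta>0\), uniformly in \(s\).

Let \(r=\infty\). The function \(H_{s,\theta}\) is convex in \(q>0\). By
\eqref{eq:structure} and \eqref{eq:Hbound}, \(H_\theta\) is thus locally
Lipschitz on each of \(\{q>0\}\) and \(\{q\le0\}\), locally uniformly in
\(\theta>0\). It therefore suffices to check continuity in \(\theta\) on a
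countable dense subset of each of these two sets, and likewise for
\(G_\theta\). Monotonicity in \(\theta\) leaves only countably many exceptions.
\end{proof}

\subsection{Quantization and Word Channels}

Fix a word length \(s\). We \emph{parse} an interval of \(S\ge s^2+s\) integers
into \(s\) runs, each made of \(\lfloor(S-s)/s^2\rfloor\) consecutive
\emph{words} of length \(s\), with one index skipped between successive runs.
At most \(s^2+s\) indices are left over. The skipped indices compensate for
possible periodicity, as in the source coding theorem for ergodic sources
\cite{Gallager}.

\begin{lemma}\label{lem:parse}
For bounded Borel \(\psi:W^s\to\R\), the average of \(\psi\) over the words of
\(\xi\) in an interval of length \(S\) converges in \(L^2\) to
\(\int\psi\dd\nu_s\) as \(S\to\infty\).
\end{lemma}

\begin{proof}
Let \(T\) be the shift. By the mean ergodic theorem,
\(M^{-1}\sum_{j<M}\psi\circ T^{js}\) converges in \(L^2\) to a
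\(T^s\)-invariant function \(\Psi\) with the same mean as \(\psi\). The
starting points of the runs represent all residues modulo \(s\). The average
over all words therefore differs from \(s^{-1}\sum_{j<s}\Psi\circ T^j\) by
\(o(1)\) in \(L^2\). This function is \(T\)-invariant, hence constant.
\end{proof}

Fix an \(\eta\)-quantizer \(Q\) with range \(A\), and let \(\zeta=Q\xi\). Write
\(\hks_Q\) for the entropy rate of \(\zeta\). Then
\begin{equation}\label{eq:gamma}
  \gamma_s:=\frac1s\Ent(\zeta_0,\dots,\zeta_{s-1})-\hks_Q
  =\frac1sI(\zeta_0,\dots,\zeta_{s-1};\zeta_{<0})\longrightarrow0 .
\end{equation}
Let \(\Kcal^Q_s(\theta)\) be the set of laws of pairs
\((\zeta,a)\in A^s\times A^s\) with first marginal \(Q_\#\nu_s\) and
\(\dist\le\theta\). Define \(H^Q_{s,\theta}\) and \(H^Q_\theta\) by
\eqref{eq:H} with this set. Define \(\widetilde H^Q_{s,\theta}\) by requiring
in addition that \(|a-\zeta|_r\le\theta\) almost surely. These suprema are
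attained. All three functions satisfy \eqref{eq:structure} and are
\((\log|A|)\)-Lipschitz in \(q\).

The \emph{word channel} of \(\kappa\in\Kcal_s^Q(\theta)\) on a parsed interval
applies \(\kappa(\cdot\mid\cdot)\) independently to each word of \(\zeta\). It
copies leftover entries and words of probability zero. Denote its transition
probabilities by \(\Ch(a\mid\zeta)\). Its \emph{reference law} \(\pi\) makes
the words i.i.d.\ with the second marginal of \(\kappa\), and the leftover
entries independent and uniform on \(A\).

\begin{lemma}\label{lem:channel}
Let \(a\) be the output of this channel on an interval of length \(S\). Let
\(Z\) be a function of the entries of \(\zeta\) preceding the interval and of
independent randomness. As \(S\to\infty\), uniformly in \(Z\):
\begin{enumerate}[label=(\roman*)]
\item \((|a-\zeta|_r-\theta)^+\to0\) in probability;
\item \(S^{-1}\log\bigl(\Ch(a\mid\zeta)/\pi(a)\bigr)\to\Ical(\kappa)\) in
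\(L^1\);
\item for every \(y\),
\[
  \E\Bigl|\frac1S\sum_k\min_u\E[L_y(u,a_k)\mid Z,a_{<k}]-\Phi_y(\kappa)\Bigr|
  \le K_p\sqrt{2\gamma_s}+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the average over words of a real function of the input and output
word. Given \(\zeta\), its variance is \(O(1/S)\), and Lemma~\ref{lem:parse}
applies to its conditional mean. It thus converges in \(L^2\) to its
\(\kappa\)-mean. The function \(|a-\zeta|_r^r\) gives (i) for \(r<\infty\), and
the case \(r=\infty\) is immediate. The logarithmic likelihood ratio of one
word, which is finite on the support of \(\kappa\), gives (ii).

For (iii), first condition \(a_k\) only on the earlier outputs in its own word.
The average of the resulting terms over a word is a function of that word with
mean \(\Phi_y(\kappa)\), so the preceding law of large numbers applies. To
restore the full conditioning, consider a word \(\omega\) starting at \(j\).
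Data processing and \eqref{eq:gamma} give
\[
  \sum_{k\in\omega}I\bigl(a_k;Z,a_{<j}\mid a_j,\dots,a_{k-1}\bigr)
  =I(a_\omega;Z,a_{<j})\le I(\zeta_\omega;\zeta_{<j})=s\gamma_s .
\]
By \eqref{eq:pinsker} and Jensen's inequality, the average \(L^1\) error over
the word is at most \(K_p\sqrt{2\gamma_s}\). Leftover indices contribute
\(o(1)\).
\end{proof}

\begin{lemma}\label{lem:approx}
Let \(\theta\) be regular. Then \(H_\theta\) is continuous, and the upper limit
in \eqref{eq:H} is a limit. Let \(\Ycal\subset\R^{2d}\times[0,\infty)\) be
finite and \(\eps>0\). For every \(\eta\)-quantizer with \(\eta\) small enough,
and all sufficiently large \(s\),
\begin{equation}\label{eq:approx}
  H^Q_{s,\theta+3\eta}\le H_\theta+\eps,\qquad
  \widetilde H^Q_{s,\theta-2\eta}\ge H_\theta-\eps\qquad\text{on }\Ycal .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Quantization.} Replacing \((\xi,w)\) by \((Q\xi,Qw)\) raises \(\dist\) by
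at most \(2\eta\) and does not raise \(\Ical\). It lowers \(\Phi_y\) by at most
\(K_p\eta\), since
\[
  \phi_y(Qw_k\mid Qw_{<k})\ge\phi_y(Qw_k\mid w_{<k})
  \ge\phi_y(w_k\mid w_{<k})-K_p\eta .
\]
Conversely, given a quantized plan \(\kappa\), drawing \(a\) from
\(\kappa(\cdot\mid Q\xi)\) gives a pair \((\xi,a)\) with the same \(\Phi_y\) and
\(\Ical\), and with \(\dist\) larger by at most \(\eta\). Thus, for every radius
\(\theta'>0\),
\begin{equation}\label{eq:quant}
  H_{s,\theta'}\le H^Q_{s,\theta'+2\eta}+K_p\eta,\qquad
  H^Q_{s,\theta'}\le H_{s,\theta'+\eta}.
\end{equation}
For \(5\eta<\theta\) this yields
\begin{equation}\label{eq:sandwich}
  H_{\theta-5\eta}-K_p\eta\le H^Q_{\theta-3\eta}\le H_\theta
  \le H^Q_{\theta+3\eta}+K_p\eta\le H_{\theta+4\eta}+K_p\eta .
\end{equation}
By regularity, \(H_\theta\) is both a supremum and an infimum of continuous
functions, so it is continuous. The first bound in \eqref{eq:approx} also
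follows.

\emph{Almost sure constraints.} Apply the word channel of
\(\kappa\in\Kcal_s^Q(\theta-3\eta)\) on an interval of length \(S\). By
Lemma~\ref{lem:channel}, the causal cost of the output is at least
\(\Phi_y(\kappa)-K_p\sqrt{2\gamma_s}-o(1)\), and
\[
  I(\zeta;a)\le\E\log\frac{\Ch(a\mid\zeta)}{\pi(a)}=S\,\Ical(\kappa)+o(S).
\]
Set \(a'=a\) if \(|a-\zeta|_r\le\theta-2\eta\), and \(a'=\zeta\) otherwise. Then
\(\Prob(a'\ne a)\to0\). The causal cost is an infimum of expectations of
functions bounded by \(K_p\), so it changes by \(o(1)\). By Fano's inequality,
\(I(\zeta;a')\le I(\zeta;a)+\Ent(a'\mid a)\le I(\zeta;a)+o(S)\). Consequently
\[
  \liminf_{S\to\infty}\widetilde H^Q_{S,\theta-2\eta}
  \ge H^Q_{s,\theta-3\eta}-K_p\sqrt{2\gamma_s}.
\]
Take the upper limit in \(s\) and use \eqref{eq:sandwich} to obtain the second
bound in \eqref{eq:approx}. Finally,
\(H_{s,\theta}\ge\widetilde H^Q_{s,\theta-2\eta}\) by \eqref{eq:quant}, so
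\(H_{s,\theta}\to H_\theta\).
\end{proof}

\subsection{Comparison, Existence, and the Boundary Condition}

We pose the equations for \(t\in(-1,1)\), so that \(t=0\) is interior. Solutions
are viscosity solutions \cite{CIL}; a subsolution of \(-\partial_tv=F\)
satisfies \(-\partial_tv\le F\) in that sense. If \(F(x,p)\) satisfies
\eqref{eq:structure} and \(|F(x,0)|\le K\), the problem
\(-\partial_tv=F(x,D_xv)\), \(v(1,\cdot)=g\), has a unique bounded continuous
solution, and this solution is Lipschitz with a constant depending only on
\(K\) \cite{Souganidis}. Denote the solutions for \(F=G_\theta\) and
\(F=H_\theta(\cdot,0)\) by \(V^0_\theta\) and \(V^\infty_\theta\). The limit
problem is
\begin{equation}\label{eq:HJ}
\begin{cases}
  -\partial_tV=H_\theta(x,D_xV,\partial_eV)
   &\text{in }\Omega:=(-1,1)\times\R^d\times(0,\infty),\\
  V(t,x,0)=V^0_\theta(t,x),\quad V(1,x,e)=g(x).
\end{cases}
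\end{equation}
From now on, \(C_0\) denotes constants that depend only on \(K\).

\begin{lemma}\label{lem:comparison}
Let \(F(x,p,q)\) be continuous and nonincreasing in \(q\), and let it satisfy
\eqref{eq:structure} for each \(q\). Let \(v_1\) be a bounded upper
semicontinuous subsolution, and \(v_2\) a bounded lower semicontinuous
supersolution, of \(-\partial_tv=F(x,D_xv,\partial_ev)\) in \(\Omega\). If
\(v_1\le v_2\) on \(\{t=1\}\cup\{e=0\}\), then \(v_1\le v_2\). The same holds
for equations without the variable \(e\).
\end{lemma}

\begin{proof}
For \(\beta>0\) put
\[
  \tilde v_1:=v_1-\beta\Bigl(e+\sqrt{1+|x|^2}+K(1-t)+\frac1{1+t}\Bigr).
\]
Monotonicity in \(q\) and \eqref{eq:structure} show that \(\tilde v_1\) is a
subsolution for \(F-\beta/4\). It tends to \(-\infty\) as \(|x|+e\to\infty\) or
\(t\to-1\). Suppose that \(\sup(\tilde v_1-v_2)>0\), and maximize
\(\tilde v_1(z)-v_2(z')-|z-z'|^2/(2\lambda)\). As \(\lambda\downarrow0\), the
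maximizers remain in a compact subset of \(\Omega\) and
\(|z-z'|^2/\lambda\to0\) \cite[Lemma~3.1]{CIL}. Both viscosity inequalities
involve the gradient \((z-z')/\lambda\). Subtracting them gives
\(\beta/4\le K(1+|x-x'|/\lambda)|x-x'|\to0\), a contradiction. Let
\(\beta\downarrow0\).
\end{proof}

\begin{proposition}\label{prop:wellposed}
For regular \(\theta\), problem \eqref{eq:HJ} has a unique bounded continuous
solution \(V_\theta\). It is nondecreasing in \(e\), satisfies
\begin{equation}\label{eq:barrier}
  V^0_\theta\le V_\theta\le
  \min\bigl\{V^\infty_\theta,\;V^0_\theta+C_0\sqrt{e(1-t)}\bigr\},
\end{equation}
and converges locally uniformly to \(V_\theta^\infty\) as \(e\to\infty\).
\end{proposition}

\begin{proof}
By \eqref{eq:order}, \(V^0_\theta\) is a subsolution of \eqref{eq:HJ} and
\(V^0_\theta\le V^\infty_\theta\). The function \(V^\infty_\theta\) solves the
equation in \(\Omega\). Since \(V_\theta^0\) is Lipschitz, the second bound in
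\eqref{eq:order} makes \(V^0_\theta+qe+C_0(1-t)/q\) a supersolution for every
\(q>0\). The infimum of all these supersolutions is the right-hand side of
\eqref{eq:barrier}. It is a bounded continuous supersolution with the
prescribed boundary values. Perron's method \cite[Thm.~4.1]{CIL} and
Lemma~\ref{lem:comparison} give existence, uniqueness, and \eqref{eq:barrier}.

Comparison with \(V_\theta(t,x,e+e')\), \(e'>0\), gives monotonicity. The
increasing limit of these translates does not depend on \(e\). By stability it
is a lower semicontinuous supersolution of the equation for
\(V^\infty_\theta\), so it dominates \(V^\infty_\theta\). Equality follows from
\eqref{eq:barrier}, and Dini's theorem gives local uniformity.
\end{proof}

We set \(V_\theta(t,x,\infty):=V^\infty_\theta(t,x)\).

\subsection{An Estimate over One Block}

The next lemma converts the equation into a pathwise inequality in which only
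finitely many gradients occur.

\begin{lemma}\label{lem:block}
Let \(\theta\) be regular, \(\Zcal\subset\Omega\) compact, and \(\eps>0\). For
each sign there are a continuous function \(V_\pm\) on \(\Zcal\) with
\(|V_\pm-V_\theta|\le\eps\), a Borel map
\(\sigma_\pm:\Zcal\to\R^{2d}\times[0,\infty)\) with finite range, and a constant
\(C\), all independent of \(n\), with the following property.

Consider any trajectory over an index interval \(\Bcal=\{j,\dots,j+S-1\}\). Let
\(h=S\Delta\) and \(\iota\ge0\), and suppose that \(z=(j\Delta,X_j,e)\) and
\(z'=(j\Delta+h,X_{j+S},e-h\iota)\) lie in \(\Zcal\). With
\((y,q)=\sigma_\pm(z)\) and \(\bar L=S^{-1}\sum_{k\in\Bcal}L_y(u_k,w_k)\),
\begin{equation}\label{eq:block}
\begin{split}
  \pm\Bigl[\Delta\sum_{k\in\Bcal}c(X_k,u_k,w_k)+V_\pm(z')-V_\pm(z)
  &-h\bigl(\bar L-q\iota-H_\theta(y,q)\bigr)\Bigr]\\
  &\le\eps h+C(1+\iota)^2h^2 .
\end{split}
\end{equation}
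The same holds, with \(q=\iota=0\), for a bounded continuous solution of an
equation without \(e\) whose Hamiltonian satisfies \eqref{eq:structure}.
\end{lemma}

\begin{proof}
Let \(V_+(z)=\min_{\bar z}\{V_\theta(\bar z)+|z-\bar z|^2/(2\lambda)\}\), where
\(\bar z\) ranges over a compact neighborhood of \(\Zcal\) in \(\Omega\). Select
a minimizer \(\bar z\) measurably. By uniform continuity, \(V_+\to V_\theta\) and
\(|z-\bar z|^2/\lambda\to0\) uniformly on \(\Zcal\) as \(\lambda\downarrow0\).
For small \(\lambda\), the vector \((p_0,p,q):=(z-\bar z)/\lambda\) is therefore
a subgradient of \(V_\theta\) at \(\bar z\). Monotonicity gives \(q\ge0\). The
supersolution inequality and \eqref{eq:structure} give
\(p_0\le-H_\theta(X_j,p,q)+\eps/2\). Using \(\bar z\) as a competitor at \(z'\),
\[
  V_+(z')-V_+(z)\le p_0h+p\cdot(X_{j+S}-X_j)-qh\iota
  +\frac{|z'-z|^2}{2\lambda}.
\]
Add the running cost and use \(|X_k-X_j|\le Kh\). This proves \eqref{eq:block}
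with \(y=(X_j,p)\) and \(\eps/2\) in place of \(\eps\).

The points \((y,q)\) form a bounded set, on which \(H_\theta\) is uniformly
continuous. Round them to a fine finite grid, rounding \(q\) downward within
\([0,\infty)\). The term \(-q\iota\) can only increase, and
\(\bar L-H_\theta\) changes by at most \(\eps/2\). This defines \(\sigma_+\). For
the other sign, use the sup-convolution and the subsolution inequality, and
round \(q\) upward. The proof without \(e\) is the same.
\end{proof}

\section{From Trajectory Data to the Continuous-Time Game}\label{sec:limit}

\begin{theorem}[Fluid Limit with an Entropy State]\label{thm:main}
Let Assumption~\ref{ass} hold and let \(\theta\) be regular; this is automatic
if \(r<\infty\) and excludes at most countably many radii if \(r=\infty\). Then,
for every \(\rho>0\),
\[
  \sup_{|x|\le\rho}\bigl|v_n(x)-V_\theta(0,x,R)\bigr|\longrightarrow0
  \quad\text{in probability}.
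\]
In particular, if \(\log N=o(n)\), the limit is the clairvoyant value
\(V_\theta^0(0,x)\), which depends on the disturbance process only through its
one-time marginal \(\nu\).
\end{theorem}

The theorem follows from Propositions~\ref{prop:upper} and~\ref{prop:lower},
which assume its hypotheses. Both proofs use the following partition. Given
\(\eps\in(0,1)\) and an integer \(B\), put
\[
  S=\lfloor(1-\eps)n/B\rfloor,\qquad h=S\Delta\le1/B,\qquad
  \Bcal_b=\{bS,\dots,(b+1)S-1\}\quad(0\le b<B).
\]
Each block \(\Bcal_b\) is parsed into words. All states lie in the ball
\(\mathbb B\) of radius \(\rho+K\). For large \(n\), the time remaining after
the last block is at most \(2\eps\). By \eqref{eq:barrier} and the Lipschitz
bounds, the cost incurred after that block, including \(g(X_n)\), is then within
\(C_0\eps\) of \(V_\theta(Bh,X_{BS},e)\) for every \(e\in[0,\infty]\).

\subsection{The Controller's Strategy}

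\begin{proposition}\label{prop:upper}
For every \(\eps'>0\), with high probability,
\(v_n(x)\le V_\theta(0,x,R)+\eps'\) for all \(|x|\le\rho\).
\end{proposition}

\begin{proof}
Assume first that \(R<\infty\). Apply Lemma~\ref{lem:block} with the sign \(+\)
to \(V_\theta\) on \([0,1-\eps]\times\mathbb B\times[\eps,R+6\eps]\), and to
\(V^0_\theta\) on \([0,1-\eps]\times\mathbb B\). Call the results
\((V_+,\sigma_+)\) and \((V^0_+,\sigma^0_+)\), and let \(\Ycal\) and \(\Ycal^0\)
be the finite ranges of \(\sigma_+\) and \(\sigma_+^0\).

\smallskip
\noindent\textbf{Step 1 (local rules).}
Choose \(Q\) and \(s\) so that \eqref{eq:approx} holds, \(K_p\eta\le\eps\) on
\(\Ycal\), and \(\gamma_s\le\eps\). Fix \((y,q)\in\Ycal\). For a rule
\(\beta=(\beta_k:A^k\to U)_{k<s}\), the left-hand side of \eqref{eq:rule1}
below is continuous, convex in \(\beta\), and concave in
\(\kappa\in\Kcal_s^Q(\theta+3\eta)\). Its maximin value is
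\(H^Q_{s,\theta+3\eta}(y,q)\). By Sion's theorem \cite{Sion}, a single rule
\(\beta\) guarantees this value against all such \(\kappa\). By compactness of
the simplex, there is \(\delta>0\) such that
\begin{equation}\label{eq:rule1}
  \E_\kappa\frac1s\sum_{k<s}L_y(\beta_k(a_{<k}),a_k)-q\,\Ical(\kappa)
  \le H_\theta(y,q)+2\eps
\end{equation}
whenever \(\dist(\kappa)\le\theta+3\eta\) and the first marginal of \(\kappa\) is
within \(\delta\) of \(Q_\#\nu_s\) in total variation. We take \(\delta\) so
small that these marginals have entropy at most \(s(\hks_Q+2\eps)\).

For \(y\in\Ycal^0\), apply Sion's theorem to the convex set \(C(W;U)\) and the
weakly compact convex set \(\Kcal_1(\theta)\). It gives a continuous \(\chi_y\)
with \(\E_\kappa L_y(\chi_y(\xi),w)\le G_\theta(y)+\eps\) on
\(\Kcal_1(\theta)\). By weak compactness and lower semicontinuity of \(\dist\),
we may decrease \(\delta\) so that
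\begin{equation}\label{eq:rule2}
  \E_\kappa L_y(\chi_y(\xi),w)\le G_\theta(y)+2\eps
\end{equation}
whenever \(\dist(\kappa)\le\theta+\delta\) and the first marginal of \(\kappa\)
is within \(\delta\) of \(\nu\) in the \(1\)-Wasserstein distance.

\smallskip
\noindent\textbf{Step 2 (typical trajectories).}
Fix \(B\ge(\log|A|)/\eps\). Call a trajectory \(\xi^i\), and its index,
\emph{typical} if:
\begin{itemize}
\item in every block, the empirical law of its quantized words is within
\(\delta\) of \(Q_\#\nu_s\), and the empirical law of its entries is within
\(\delta\) of \(\nu\);
\item for \(1\le b\le B\), its quantized prefix of length \(bS\) has probability
at most \(\exp(-bS(\hks_Q-\eps))\) under the law of \(\zeta\).
\end{itemize}
By Lemma~\ref{lem:parse}, the ergodic theorem, and the Shannon--McMillan theorem
\cite{Gray}, a trajectory is typical with probability tending to one. The
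fraction of atypical indices thus tends to zero in probability.

For \(a\in A^n\), let \(\kappa^i_b\) be the empirical law of the pairs of words
of \((Q\xi^i,a)\) in \(\Bcal_b\). A block is covered by \(\lceil S/m\rceil\)
windows, and \(m/S\to0\). For large \(n\), every \(w\in\Tcal_i\), with \(a=Qw\),
therefore satisfies
\begin{equation}\label{eq:compatible}
  \dist(\kappa^i_b)\le\theta+3\eta,\qquad
  |(w-\xi^i)_{\Bcal_b}|_r\le\theta+\delta\qquad(0\le b<B).
\end{equation}

\smallskip
\noindent\textbf{Step 3 (a uniform list bound).}
Define the list
\[
  \Lambda_b(a):=\Bigl\{i\text{ typical}:\;
  h\sum_{j<b}\Ical(\kappa_j^i)\ge R+4\eps\Bigr\},
\]
which depends on \(a\) only through \(a_{<bS}\). Let
\(l_0:=\lceil2(1+\log|A|)/\eps\rceil\). We claim that, with high probability,
\begin{equation}\label{eq:list}
  |\Lambda_b(a)|<l_0\qquad\text{for all }a\in A^n\text{ and }b\le B .
\end{equation}
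Fix \(a\), \(b\), and empirical laws \(\kappa_0,\dots,\kappa_{b-1}\) that a
member of the list could have. Let \(M\le S/s\) be the number of words in a
block. At most \(\exp(M\Ent_{\kappa_j}(\zeta\mid a))\) sequences of words have
joint empirical law \(\kappa_j\) with the words of \(a\) in \(\Bcal_j\)
\cite[Lemma~2.5]{CK}. Moreover,
\[
  0\le\Ent_{\kappa_j}(\zeta\mid a)\le s\bigl(\hks_Q+2\eps-\Ical(\kappa_j)\bigr).
\]
Count the leftover entries and use the probability bound for typical prefixes.
The probability that \(\xi^i\) is typical and has these empirical laws is at
most
\[
  |A|^{B(s^2+s)}\exp\Bigl(3\eps bS-S\sum_{j<b}\Ical(\kappa_j)\Bigr)
  \le|A|^{B(s^2+s)}\exp(-n(R+\eps)).
\]
The number of possible empirical laws is polynomial in \(n\). Hence
\(N\Prob\{i\in\Lambda_b(a)\}\le\exp(-n\eps/2)\) for large \(n\), uniformly in
\(a\) and \(b\). Independence of the trajectories gives
\(\Prob\{|\Lambda_b(a)|\ge l_0\}\le\exp(-n\eps l_0/2)\). A union bound over the
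\(B|A|^n\) pairs \((a,b)\) proves \eqref{eq:list}. Note that \(l_0\) does not
depend on \(B\).

\smallskip
\noindent\textbf{Step 4 (the policy).}
Set \(e_0=R+6\eps\) and \(a=Qw\). The first phase lasts while \(e_b>2\eps\). In
block \(b\), compute \((y,q)=\sigma_+(bh,X_{bS},e_b)\) and apply the rule
\(\beta\) of \((y,q)\) to each word of \(a\). Use a fixed control at leftover
indices. At the end of the block set
\begin{equation}\label{eq:update}
  \iota_b:=\min\bigl\{\Ical(\kappa_b^j):j\text{ typical},\
  \dist(\kappa_b^j)\le\theta+3\eta\bigr\},\qquad e_{b+1}:=e_b-h\iota_b,
\end{equation}
with \(\iota_b=0\) if no such \(j\) exists. This update uses only the data and
the observed disturbances. Since \(\iota_b\le\log|A|\), we have
\(e_{b+1}>\eps\).

At the first \(b=b_*\) with \(e_b\le2\eps\), form the list \(\Lambda_{b_*}(a)\)
and start the second phase. In each remaining block, let \(j\) be the smallest
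index still on the list, let \(y=\sigma^0_+(bh,X_{bS})\), and use
\(u_k=\chi_y(\xi^j_k)\). At the end of the block, delete \(j\) if
\(|(w-\xi^j)_{\Bcal_b}|_r>\theta+\delta\). Use a fixed control if the list is
empty, and after the last block. This defines a policy \(\alpha\).

\smallskip
\noindent\textbf{Step 5 (its cost).}
Assume \eqref{eq:list}, let \(i\) be typical, and let \(w\in\Tcal_i\). In a
block of the first phase, \(i\) is a competitor in \eqref{eq:update} by
\eqref{eq:compatible}. All competitors \(\kappa^j_b\) have the same second
marginal, namely the empirical law of the words of \(a\). Apply
\eqref{eq:rule1} to the minimizer. Allowing for quantization and leftover
indices, we obtain for large \(n\)
\[
  \bar L-q\iota_b-H_\theta(y,q)\le4\eps .
\]
Also \(\Ical(\kappa^i_b)\ge\iota_b\). If the second phase is reached, then
\(h\sum_{b<b_*}\iota_b\ge R+4\eps\), and so \(i\in\Lambda_{b_*}(a)\). By
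\eqref{eq:compatible}, \(i\) is never deleted.

In a block of the second phase without a deletion, \eqref{eq:rule2} applies to
the empirical law of the pairs \((\xi_k^j,w_k)\) and gives
\(\bar L-G_\theta(y)\le2\eps\). This holds whether or not \(j=i\). Fewer than
\(l_0\) blocks end with a deletion, and in those
\(\bar L-G_\theta(y)\le2K_p\). At the change of phase,
\(V^0_+\le V_++2\eps\) by \eqref{eq:barrier}. Summing \eqref{eq:block} over the
blocks gives
\[
  J_n(x;\alpha,w)\le V_\theta(0,x,R+6\eps)+C_0\eps+C_\eps/B,
\]
where \(C_\eps\) depends on neither \(B\) nor \(n\). For atypical \(i\) we use
\(|J_n|\le2K\). Choose \(\eps\) small and then \(B\) large. Continuity of
\(V_\theta\) completes the proof for \(R<\infty\).

If \(R=\infty\), apply Lemma~\ref{lem:block} to \(V^\infty_\theta\), so that
\(q=0\), and remain in the first phase throughout. Inequality \eqref{eq:rule1}
is then applied to \(\kappa^i_b\), and Step~3 is not needed.
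\end{proof}

\subsection{The Adversary's Strategy}

We include the short proof of the soft covering estimate
\cite{Wyner,HanVerdu,Cuff}. The norm \(\|\cdot\|_1\) is the total mass of the
variation of a signed measure.

\begin{lemma}\label{lem:cover}
Let \(Z,Z^1,\dots,Z^N\) be i.i.d., let \(\Ch\) be a probability kernel, and let
\(P=\E\,\Ch(\cdot\mid Z)\). Suppose that \(\Ch(\cdot\mid Z)\) almost surely has
a density \(k(\cdot\mid Z)\) with respect to \(P\), and draw \(w\) from
\(\Ch(\cdot\mid Z)\). For every \(\Gamma>0\),
\[
  \E\Bigl\|\frac1N\sum_i\Ch(\cdot\mid Z^i)-P\Bigr\|_1
  \le\sqrt{\Gamma/N}+2\,\Prob\{k(w\mid Z)>\Gamma\}.
\]
\end{lemma}

\begin{proof}
Write \(k=k\mathbf 1_{\{k\le\Gamma\}}+k\mathbf 1_{\{k>\Gamma\}}\). For
\(P\)-almost every output, the sample mean of the first part has variance at
most \(\Gamma\,\E k/N=\Gamma/N\). The sample mean of the second part deviates
from its expectation, in \(L^1\), by at most twice that expectation. Integrate
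both bounds against \(P\).
\end{proof}

\begin{proposition}\label{prop:lower}
For every \(\eps'>0\), with high probability,
\(v_n(x)\ge V_\theta(0,x,R)-\eps'\) for all \(|x|\le\rho\).
\end{proposition}

\begin{proof}
If \(R>0\), fix a finite \(e_0\in(0,R)\) and \(\eps<e_0/2\). If \(R=0\), put
\(e_0=0\) and omit everything that concerns the first phase. Apply
Lemma~\ref{lem:block} with the sign \(-\) to \(V_\theta\) on
\([0,1-\eps]\times\mathbb B\times[\eps,e_0]\), and to \(V^0_\theta\) on
\([0,1-\eps]\times\mathbb B\). Call the results \((V_-,\sigma_-)\) and
\((V^0_-,\sigma_-^0)\), with finite ranges \(\Ycal\) and \(\Ycal^0\). Let
\(\bar K\) be the largest value of \(K_p\) on these ranges.

\smallskip
\noindent\textbf{Step 1 (local transport plans).}
Choose an \(\eta\)-quantizer as in Lemma~\ref{lem:approx}, with
\(5\eta<\theta\). By regularity, we can take \(\eta\) so small that every
\(y\in\Ycal^0\) has a plan \(\kappa^0_y\in\Kcal_1(\theta-2\eta)\) with
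\(\phi_y(w\mid\xi)\ge G_\theta(y)-\eps\). Next fix \(B\ge(\log|A|)/\eps\). The
word length \(s\) is chosen last, so large that
\begin{equation}\label{eq:slarge}
  |\Ycal|^B\bar K\sqrt{2\gamma_s}\le\eps
\end{equation}
and that the following two constructions are possible.

By \eqref{eq:approx}, each \(\sigma=(y,q)\in\Ycal\) has a plan
\(\kappa_\sigma\in\Kcal_s^Q(\theta-2\eta)\) with
\begin{equation}\label{eq:plan1}
  |a-\zeta|_r\le\theta-2\eta\ \text{ a.s.},\qquad
  \Phi_y(\kappa_\sigma)-q\,\Ical(\kappa_\sigma)\ge H_\theta(y,q)-\eps .
\end{equation}

For \(y\in\Ycal^0\), define a kernel on words as follows. Given \(z\in W^s\),
draw \(w_k\sim\kappa^0_y(\cdot\mid z_k)\) independently, and replace \(w\) by
\(z\) if \(|w-z|_r>\theta-\eta\). Let \(\epsilon_y(z)\) be the probability of
replacement. By the ergodic theorem and conditional independence,
\(\int\epsilon_y\dd\nu_s\to0\) as \(s\to\infty\); for \(r=\infty\) the integral
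is zero. Against this kernel, every rule that chooses \(u_k\) from
\((z,w_{<k})\) has expected average cost at least
\[
  \Psi_y(z):=\frac1s\sum_{k<s}\min_u\int L_y(u,w)\,\kappa_y^0(\mathrm dw\mid z_k)
  -2\bar K\epsilon_y(z).
\]
For large \(s\),
\begin{equation}\label{eq:plan2}
  \int\Psi_y\dd\nu_s\ge G_\theta(y)-2\eps\qquad(y\in\Ycal^0).
\end{equation}

\smallskip
\noindent\textbf{Step 2 (the adversary).}
Fix the data, an initial state, and a policy \(\alpha\). Draw an index \(\ii\)
uniformly. While \(e_b>2\eps\), put \(\sigma_b=\sigma_-(bh,X_{bS},e_b)\),
generate \(w\) on \(\Bcal_b\) from \(Q\xi^\ii\) by the word channel of
\(\kappa_{\sigma_b}\), and set \(e_{b+1}=e_b-h\,\Ical(\kappa_{\sigma_b})>\eps\).
This is the first phase. In each later block, put \(y=\sigma_-^0(bh,X_{bS})\)
and apply the kernel of \(y\) independently to the words of \(\xi^\ii\). Set
\(w_k=\xi_k^\ii\) at all indices not yet covered.

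Each word and each remaining single entry is within \(\theta-\eta\) of the
corresponding part of \(\xi^\ii\) in \(|\cdot|_r\). A window cuts at most two
words. Hence \(\|w-\xi^\ii\|\le(1+2s/m)^{1/r}(\theta-\eta)\le\theta\) for large
\(n\). Writing \(\widehat\E\) for expectation over \(\ii\) and the channels, with
the data fixed, we obtain
\begin{equation}\label{eq:feasible}
  \widehat J_n(x;\alpha)\ge\widehat\E\,J_n(x;\alpha,w).
\end{equation}

\smallskip
\noindent\textbf{Step 3 (the index stays hidden).}
Call a deterministic sequence \(\vec\sigma=(\sigma_0,\dots,\sigma_b)\) in
\(\Ycal\) \emph{affordable} if \(h\sum_{j\le b}\Ical(\kappa_{\sigma_j})\le e_0\).
Every sequence used in the first phase is affordable. Let \(\Ch_{\vec\sigma}\)
be the product of the corresponding word channels on the first \(b+1\) blocks,
and \(\pi_{\vec\sigma}\) the product of their reference laws. Put
\[
  \widehat P_{\vec\sigma}:=\frac1N\sum_i\Ch_{\vec\sigma}(\cdot\mid Q\xi^i),
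  \qquad P_{\vec\sigma}:=\E\,\Ch_{\vec\sigma}(\cdot\mid\zeta).
\]
Choose \(\delta>0\) with \(e_0+3\delta<R\), and let
\(a\sim\Ch_{\vec\sigma}(\cdot\mid\zeta)\). Lemma~\ref{lem:channel}(ii) gives
\(\Ch_{\vec\sigma}(a\mid\zeta)\le\exp(n(e_0+\delta))\,\pi_{\vec\sigma}(a)\) with
probability tending to one. Markov's inequality gives
\(\pi_{\vec\sigma}(a)\le\exp(n\delta)P_{\vec\sigma}(a)\) with probability at
least \(1-\exp(-n\delta)\). Apply Lemma~\ref{lem:cover} with
\(\Gamma=\exp(n(e_0+2\delta))\). Since the number of sequences is bounded in
\(n\),
\begin{equation}\label{eq:hidden}
  \max_{\vec\sigma\text{ affordable}}
  \|\widehat P_{\vec\sigma}-P_{\vec\sigma}\|_1\longrightarrow0
  \quad\text{in probability}.
\end{equation}

\smallskip
\noindent\textbf{Step 4 (blocks of the first phase).}
The recursion for \((X,e)\) involves \(\ii\) only through \(w\). The event that
block \(b\) belongs to the first phase, with choices \(\vec\sigma\), is thus of
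the form \(E_{\vec\sigma}=\{w_{<bS}\in F\}\) for a set \(F\subset A^{bS}\). On
this event, the law of \(w_{<(b+1)S}\) agrees with \(\widehat P_{\vec\sigma}\).

Write \(\sigma_b=(y,q)\). Under \(P_{\vec\sigma}\), the control \(u_k\) and the
event \(E_{\vec\sigma}\) are determined by \(w_{<k}\) for \(k\in\Bcal_b\).
Conditioning on \(w_{<k}\) and using Lemma~\ref{lem:channel}(iii), with
\(Z=w_{<bS}\), we find
\[
  \widehat\E\bigl[\mathbf 1_{E_{\vec\sigma}}
  \bigl(\bar L-\Phi_y(\kappa_{\sigma_b})\bigr)\bigr]
  \ge-\bar K\sqrt{2\gamma_s}-o(1)
  -2\bar K\|\widehat P_{\vec\sigma}-P_{\vec\sigma}\|_1 .
\]
The right-hand side involves neither \(\alpha\) nor \(x\), so the policy may
depend on the data in any way. Sum over \(\vec\sigma\) and use
\eqref{eq:slarge}, \eqref{eq:plan1}, and \eqref{eq:hidden}. With high
probability, for all \(\alpha\), \(x\), and \(b\),
\begin{equation}\label{eq:phase1}
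  \widehat\E\bigl[\mathbf 1_{\{b\text{ in the first phase}\}}
  \bigl(\bar L-q\,\Ical(\kappa_{\sigma_b})-H_\theta(y,q)\bigr)\bigr]\ge-3\eps .
\end{equation}

\smallskip
\noindent\textbf{Step 5 (blocks of the second phase).}
Let \(\bar\Psi^i_{b,y}\) be the average of \(\Psi_y\) over the words of \(\xi^i\)
in \(\Bcal_b\). Condition on \(\ii\) and on the disturbances preceding each word.
By the definition of \(\Psi_y\) and \eqref{eq:plan2},
\[
  \widehat\E\bigl[\mathbf 1_{\{b\text{ in the second phase}\}}
  \bigl(\bar L-G_\theta(y)\bigr)\bigr]
  \ge-2\eps-o(1)-\frac1N\sum_i\max_{y'\in\Ycal^0}
  \Bigl|\bar\Psi^i_{b,y'}-\int\Psi_{y'}\dd\nu_s\Bigr| .
\]
The last term tends to zero in \(L^1\) by Lemma~\ref{lem:parse}. With high
probability, the left-hand side is therefore at least \(-3\eps\) for all
\(\alpha\), \(x\), and \(b\).

\smallskip
\noindent\textbf{Step 6 (conclusion).}
At the change of phase, \(e\le2\eps\), so \eqref{eq:barrier} gives
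\(V_-^0\ge V_--C_0\sqrt\eps\). Sum \eqref{eq:block} over the blocks, take
expectations, and use \eqref{eq:feasible}, \eqref{eq:phase1}, and Step~5. With
high probability,
\[
  v_n(x)\ge V_\theta(0,x,e_0)-C_0\sqrt\eps-C_\eps/B\qquad(|x|\le\rho).
\]
The constant \(C_\eps\) depends on none of \(B,s,n\), because
\(\Ical(\kappa_\sigma)\le\log|A|\). Choose \(e_0\) close to \(R\) (large if
\(R=\infty\)), then \(\eps\) small, and then \(B\) large.
Proposition~\ref{prop:wellposed} gives the claim.
\end{proof}

\section{Statistical Consistency and Certificates}\label{sec:stat}

\subsection{Vanishing Radius and Kolmogorov--Sinai Entropy}

Let \(v_n^*(x):=\inf_\alpha\E J_n(x;\alpha,\xi)\) be the optimal cost under the
true law. The Kolmogorov--Sinai entropy \(\hks\in[0,\infty]\) of \(\xi\) is the
supremum of the entropy rates obtained from finite Borel partitions of \(W\). It
is their limit along any refining sequence of partitions with vanishing mesh
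\cite{Gray}. Define
\[
  H_*(y):=\phi_y(\xi_0\mid\xi_{<0})\ \ge\ G_0(y):=\E\min_uL_y(u,\xi_0).
\]
For \(\tau\in(-1,1]\), let \(Y^\tau\) be the Lipschitz function with
\(Y^\tau(1,\cdot)=g\) that solves
\[
  -\partial_tY^\tau=G_0(x,D_xY^\tau)\quad(t>\tau),\qquad
  -\partial_tY^\tau=H_*(x,D_xY^\tau)\quad(t<\tau).
\]
By comparison, \(Y^\tau\) is nondecreasing and Lipschitz in \(\tau\).

\begin{theorem}[Onset of Clairvoyance]\label{thm:small}
Let Assumption~\ref{ass} hold with \(0<R<\infty\), and put
\(\tau=\min\{1,R/\hks\}\), where \(R/0=\infty\) and \(R/\infty=0\). Then
\[
  \lim_{n\to\infty}v_n^*(x)=Y^1(0,x),\qquad
  \lim_{\theta\downarrow0}V_\theta(0,x,R)=Y^\tau(0,x),
\]
the second limit being taken along regular radii. The two limits agree if
\(R\ge\hks\). If \(R<\hks\) and \(\xi_0\) is not almost surely a function of
\(\xi_{<0}\), there is a problem satisfying Assumption~\ref{ass} for which the
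second limit is strictly smaller.
\end{theorem}

\begin{proof}
\emph{Step 1 (the true value).} By martingale convergence, for each \(y\) and
\(\eps>0\) there are \(j\) and a Lipschitz map \(\chi:W^j\to U\) with
\begin{equation}\label{eq:predictor}
  \E L_y\bigl(\chi(\xi_{-j},\dots,\xi_{-1}),\xi_0\bigr)\le H_*(y)+\eps .
\end{equation}
Apply Lemma~\ref{lem:block} to \(Y^1\), with the blocks of
Section~\ref{sec:limit}. Only finitely many \(y\) occur. If the controller uses
the rule \eqref{eq:predictor} of the current \(y\) in each block, the ergodic
theorem gives \(\E[\bar L-H_*(y)]\le\eps+o(1)\). For any policy, conditioning on
\(\xi_{<k}\) gives
\(\E\bar L\ge\E S^{-1}\sum_k\min_u\E[L_y(u,\xi_k)\mid\xi_{<k}]\). For each fixed
\(y\), this average converges in \(L^1\) to \(H_*(y)\), so
\(\E[\bar L-H_*(y)]\ge-o(1)\) uniformly over policies. Summing \eqref{eq:block}
with each sign proves the first limit.

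\emph{Step 2 (the Hamiltonians).} Clearly \(0\le G_\theta-G_0\le K_p\theta\). We
claim that
\begin{equation}\label{eq:Hsmall}
  H_\theta(y,q)\downarrow H_*(y)-q^+\hks\qquad(\theta\downarrow0).
\end{equation}
Taking \(w=Q\xi\) for a \(\theta\)-quantizer gives
\(H_\theta\ge H_*-K_p\theta-q^+\hks\). Conversely, let
\(\kappa\in\Kcal_s(\theta)\), so that \(s^{-1}\sum_k\E|w_k-\xi_k|\le\theta\).
Applying the rule \eqref{eq:predictor} to \(w\) gives
\[
  \Phi_y(\kappa)\le H_*(y)+\eps+C_\chi\theta+2K_pj/s,
\]
with \(C_\chi\) independent of \(s\) and \(\kappa\). Now take a finite partition
of \(W\) whose cells have \(\nu\)-null boundaries, and write \([w]\) for the cell
of \(w\). The average of \(\Prob\{[w_k]\ne[\xi_k]\}\) over \(k\) tends to zero
with \(\theta\), uniformly in \(s\) and \(\kappa\). By Fano's inequality,
\[
  \Ical(\kappa)\ge\frac1s\Ent([\xi_0],\dots,[\xi_{s-1}])
  -\frac1s\sum_{k<s}\Ent([\xi_k]\mid[w_k])
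\]
is at least the entropy rate of the partition, up to an error that vanishes with
\(\theta\). Such partitions can be refined to arbitrarily small mesh, so their
entropy rates approach \(\hks\). This proves \eqref{eq:Hsmall}.

\emph{Step 3 (the values).} By comparison, \(V^0_\theta\) decreases to the
solution \(V^0_0\) for \(G_0\), and \(V_\theta\) decreases to an upper
semicontinuous function \(\bar V\). If \(\hks=0\), then \eqref{eq:order} and
\eqref{eq:Hsmall}, with \(q\to\infty\), give \(H_*=G_0\). Both \(V^0_\theta\) and
\(V^\infty_\theta\) then converge to \(Y^1\), and \eqref{eq:barrier} gives the
result.

Otherwise, let \(\hks'\in(0,\hks]\) be finite and put
\(Y'(t,x,e):=Y^{\min\{1,\,t+e/\hks'\}}(t,x)\). This function is continuous and
nondecreasing in \(e\), and it has boundary values \(V^0_0\) and \(g\).
Restricting test functions to the hyperplanes \(t+e/\hks'=\text{const}\) shows
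that it solves
\[
  -\partial_tY'=H_*(x,D_xY')-\hks'(\partial_eY')^+\quad\text{in }\Omega .
\]
By \eqref{eq:Hsmall} and stability under decreasing limits, \(\bar V\) is a
subsolution of this equation. Lemma~\ref{lem:comparison} gives \(\bar V\le Y'\).
If \(\hks<\infty\), take \(\hks'=\hks\). Each \(V_\theta\) is then a
supersolution, so \(\bar V=Y'\). If \(\hks=\infty\), let \(\hks'\to\infty\) and
use \(\bar V(0,x,R)\ge V^0_0(0,x)=Y^0(0,x)\).

\emph{Step 4 (strict inequality).} Take \(f=0\), \(g=0\),
\(U=\operatorname{conv}W\), and \(c=|u-w|^2\). Then
\(Y^\tau(0,x)=\tau\,\E|\xi_0-\E[\xi_0\mid\xi_{<0}]|^2\).
\end{proof}

\subsection{Independent Disturbances}

Let \(\mathcal D_\theta(\nu)\) be the \(r\)-Wasserstein ball of radius \(\theta\)
around \(\nu\) in the laws on \(W\). For \(\mu\in\mathcal D_\theta(\nu)\), let
\(\iota_\theta(\mu)\in[0,\infty]\) be the least mutual information of a coupling
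\(\kappa\) of \(\nu\) and \(\mu\) with \(\dist(\kappa)\le\theta\).

\begin{proposition}\label{prop:iid}
If \(\xi\) is i.i.d., then
\begin{equation}\label{eq:Hiid}
  H_\theta(x,p,q)=\sup_{\mu\in\mathcal D_\theta(\nu)}\Bigl\{
  \min_{u\in U}\int\bigl(c(x,u,w)+p\cdot f(x,u,w)\bigr)\,\mu(\mathrm dw)
  -q^+\iota_\theta(\mu)\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
The right-hand side is \(H_{1,\theta}\). Product plans give
\(H_{s,\theta}\ge H_{1,\theta}\). Given \(\kappa\in\Kcal_s(\theta)\), let
\(\bar\kappa\in\Kcal_1(\theta)\) be the average of the laws of \((\xi_k,w_k)\).
Constant controls give \(\Phi_y(\kappa)\le\Phi_y(\bar\kappa)\). Independence of
the \(\xi_k\) and convexity give
\(\Ical(\kappa)\ge s^{-1}\sum_kI(\xi_k;w_k)\ge\Ical(\bar\kappa)\).
\end{proof}

At \(q=0\), \eqref{eq:Hiid} is the Hamiltonian of \cite{GYK}, so
\(V^\infty_\theta\) is the finite-horizon version of their game value. For finite
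\(R\), \eqref{eq:HJ} is the Isaacs equation of the same game with the additional
dynamics \(\dot e=-\iota_\theta(\mu_t)\) and the exit payoff \(V_\theta^0\) at
\(e=0\). The information term resembles the entropic regularization in Sinkhorn
distributionally robust optimization \cite{WGX}. Here it arises from the
finiteness of the data set, and its weight is the costate \(\partial_eV\).

\subsection{The Threshold for a Valid Certificate}

Put \(R_c(\theta):=\iota_\theta(\nu)\). This number is finite: resampling \(\xi\)
from \(\nu\) within its cell of an \(\eta\)-quantizer gives a self-coupling of
\(\nu\) with \(\dist\le2\eta\) and mutual information at most \(\log|A|\).

The next theorem applies to \(\widehat J_n\) and also to the ordinary Wasserstein
objective \cite{EK} on trajectories. The latter is the supremum of \(\E J_n\)
over joint laws of a uniform index \(\ii\) and a path \(w\) with
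\(\||w-\xi^\ii|_r\|_{L^r}\le\theta\). For \(r<\infty\) it imposes one transport
budget over the whole horizon.

\begin{theorem}[Certificate Threshold]\label{thm:certificate}
Let Assumption~\ref{ass} hold, let \(\xi\) be i.i.d., and let
\(m/\log n\to\infty\). Write \(\widehat J_n\) for either of the two objectives.
\begin{enumerate}[label=(\roman*)]
\item If \(R>R_c(\theta)\), then
\[
  \sup_{x,\alpha}\Bigl(\int J_n(x;\alpha,w)\,\nu_n(\mathrm dw)
  -\widehat J_n(x;\alpha)\Bigr)^+\longrightarrow0\quad\text{in probability}.
\]
\item If \(R<R_c(\theta)\), there are \(\delta>0\) and a problem \((U,f,c,g)\)
satisfying Assumption~\ref{ass}, independent of \(n\), in which every policy has
true expected cost zero, while \(\inf_\alpha\widehat J_n(x;\alpha)\le-\delta\)
with high probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose a self-coupling \(\kappa\) of \(\nu\) with \(\Ical(\kappa)<R\) and
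\(\dist(\kappa)\le\theta\). If \(r<\infty\), mix it with a small multiple of a
fine resampling coupling, so that \(\dist(\kappa)<\theta\) and still
\(\Ical(\kappa)<R\). Generate \(w\) by applying \(\kappa\) independently to the
entries of \(\xi^\ii\). The logarithmic density of this kernel with respect to
\(\nu_n\) is a sum of \(n\) i.i.d.\ integrable terms with mean \(\Ical(\kappa)\).
By Lemma~\ref{lem:cover} and the law of large numbers, the total variation
distance from \(\nu_n\) to the law of \(w\) given the data tends to zero in
probability.

Replace \(w\) by \(\xi^\ii\) if \(\max\{\|w-\xi^\ii\|,|w-\xi^\ii|_r\}>\theta\).
For \(r=\infty\) this has probability zero. For \(r<\infty\), Hoeffding's
inequality bounds its probability by \((n+1)\exp(-c_1m)\) for some \(c_1>0\), and
this tends to zero. We obtain a law that is feasible for both objectives and
whose total variation distance to \(\nu_n\) tends to zero in probability. Since
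\(|J_n|\le2K\), the claim follows.

(ii) Let \(\psi_1,\psi_2,\dots\) be the monomials on \(W\), centered under
\(\nu\). Problem \(j\) has \(f=0\), \(g=0\), \(U=[-1,1]^j\), and
\(c(u,w)=\sum_{l\le j}u_l\psi_l(w)\). By independence, every policy has true
expected cost zero. The pooled empirical law
\(\hat\nu=(nN)^{-1}\sum_{i,k}\delta_{\xi^i_k}\) converges to \(\nu\) in
probability. It therefore suffices to find \(j\) with the following property:
whenever \(n\ge j\) and \(\hat\nu\) is within \(1/j\) of \(\nu\) in the
\(1\)-Wasserstein distance, the robust value of problem \(j\) is at most
\(-1/j\).

Suppose that, for every \(j\), some \(n\ge j\) and some data violate this
property. The feasible joint laws of \((\ii,w)\) form a weakly compact convex
set. Restrict the controller to continuous policies, which can only raise the
value, and apply Sion's theorem. We obtain a feasible law with
\begin{equation}\label{eq:unpredictable}
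  \frac1n\sum_{k<n}\sum_{l\le j}\E\bigl|\E[\psi_l(w_k)\mid w_{<k}]\bigr|
  \le\frac1j .
\end{equation}
Let \(k\) be an independent uniform time, and let \(\kappa_j\) be the conditional
law of \((\xi^\ii_k,w_k)\) given \((k,w_{<k})\). This is a random element of the
compact space of laws on \(W\times W\). By the chain rule,
\[
  \E\,\Ical(\kappa_j)\le\frac1n\sum_{k<n}I(\ii;w_k\mid w_{<k})
  =\frac1nI(\ii;w)\le\frac{\log N}n .
\]
The mean of \(\kappa_j\) has first marginal \(\hat\nu\) and transport cost at most
\((1+m/n)^{1/r}\theta\). Along a subsequence, \(\kappa_j\) converges in
distribution to a random law \(\kappa\). By \eqref{eq:unpredictable}, the second
marginal of \(\kappa\) is almost surely \(\nu\). Lower semicontinuity gives
\(\E\,\Ical(\kappa)\le R\). Thus \(\bar\kappa=\E\kappa\) is a self-coupling of
\(\nu\) with \(\dist(\bar\kappa)\le\theta\). Convexity with the second marginal
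fixed gives \(\Ical(\bar\kappa)\le R\), contradicting \(R<R_c(\theta)\).
\end{proof}

\begin{remark}[Size of the Threshold]
If \(\nu\) has a bounded density on \(\R^\ell\), then
\(R_c(\theta)=\ell\log(1/\theta)+O(1)\) as \(\theta\downarrow0\). The resampling
coupling gives the upper bound. For the lower bound, \(I(\xi;w)\) is at least the
differential entropy of \(\xi\) minus that of \(\xi-w\), and the latter is at most
\(\ell\log\theta+O(1)\) when \(\E|\xi-w|\le\theta\). For large finite \(R\), the
critical radius is thus of order \(N^{-1/(\ell n)}\).
\end{remark}

\section{Modeling Comparisons}\label{sec:discussion}

\subsection{An Explicit Value}

\begin{example}[Betting on a fair coin]
Let \(W=U=[-1,1]\), \(f=0\), \(g=0\), \(c=uw\), \(r=1\), and \(0<\theta<1\). Let
the \(\xi_k\) be independent uniform signs, so that every policy has true cost
zero. The transport constraint reads \(\E[\xi w]\ge1-\theta\), and
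\(G_\theta=-(1-\theta)\). Rounding \(w\) randomly to a sign with the same mean
gives an estimate of \(\xi\) with error probability at most \(\theta/2\). Fano's
inequality therefore yields
\[
  I(\xi;w)\ge\log2+\tfrac\theta2\log\tfrac\theta2
  +\bigl(1-\tfrac\theta2\bigr)\log\bigl(1-\tfrac\theta2\bigr).
\]
Flipping \(\xi\) with probability \(\theta/2\) attains this bound and preserves
\(\nu\). Hence the bound equals \(R_c(\theta)\), and
\(H_\theta=-q^+R_c(\theta)\). Problem \eqref{eq:HJ} has the solution
\(-(1-\theta)(1-t-e/R_c(\theta))^+\), so
\[
  v_n\longrightarrow-(1-\theta)\Bigl(1-\frac R{R_c(\theta)}\Bigr)^+
  \quad\text{in probability}.
\]
Below the threshold, the robust model reports a profit from a fair coin.
\end{example}

For \(r=\infty\) in this example, \(H_\theta=-q^+\log2\) when \(\theta<1\), and
\(H_1=0\). Thus radii that are not regular do occur. At such a radius,
monotonicity in \(\theta\) still confines \(v_n\) asymptotically between the
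limits for neighboring regular radii.

\subsection{Additive Disturbances}

Suppose that \(f\) and \(c\) are each the sum of a function of \((x,u)\) and a
function of \((x,w)\), as in the numerical examples of \cite{GYK}. Then
\(\phi_y(w\mid Z)\) does not depend on \(Z\), and
\(G_\theta=H_\theta(\cdot,0)\). By \eqref{eq:barrier}, the limit does not depend
on \(R\), and one trajectory suffices. The entropy state can matter only when
control and disturbance interact, as they do with random prices or random
actuator gains.

\subsection{Scope of the Results}

The policy in Proposition~\ref{prop:upper} uses the true law. It serves to bound
the optimum in \eqref{eq:value} and is not a learning algorithm. The exponential
data requirement concerns this formulation with unrestricted policies; methods
that exploit a known Markov structure can avoid it \cite{ParkHanasusanto}. For
the ordinary Wasserstein ball of finite order on trajectories, we have proved the
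certificate threshold but not a fluid limit. In that model the transport cost
already spent is hidden from the controller, and the update \eqref{eq:update} no
longer applies.

\section{Conclusions}

For bounded stationary ergodic disturbances, and under the regularity and
convexity conditions of Assumption~\ref{ass}, robust control over tubes around
recorded trajectories has a fluid limit at every regular radius. The size of the
data set enters this limit as the initial value of an entropy state. In the
i.i.d.\ case, the limit interpolates between a clairvoyant game and the
Wasserstein differential game of \cite{GYK}. Kolmogorov--Sinai entropy determines
when clairvoyance begins at vanishing radius, and for i.i.d.\ disturbances a
rate--distortion function determines when certificates are valid for all
problems. Convergence rates, unbounded disturbances, nonconvex control
dependence, and the limit under a single transport budget are not treated here.

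\end{document}
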